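# Sharp Adaptive Estimation of the Cut-Points of a Continuous Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Cut-points for a continuous scale are often defined by maximizing its agreement with an ordinal outcome. Kernel smoothing estimates them at rate $n^{-r/(2r+1)}$ when the class densities are known to have $r$ derivatives. We determine what can be achieved, in probability, when the smoothness is unknown. The number of categories is fixed, and the criterion is smooth with a unique, interior, nondegenerate maximum.

One estimator is constructed for all local Hölder exponents $\beta>1$ and all Hölder constants. For noninteger $\beta$, its error divided by $(2\log\log n/n)^{\beta/(2\beta+1)}$ concentrates on a linear image of an $\ell_{2+1/\beta}$ ball, which we identify. For almost every $\beta$, no estimator can reduce the width of this set in any given direction uniformly over the class. At every integer $r\ge2$, the same estimator attains $n^{-r/(2r+1)}$ up to a prescribed, arbitrarily slowly growing factor, and some such factor is necessary. The lower bounds assume a nonzero asymptotic variance. A version with deterministic bandwidth is asymptotically normal for every $\beta>1$.

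**Keywords:** Adaptation; Agreement; Cut-point; Exact constant; Iterated logarithm; Optimal recovery

## 1. Introduction

A continuous measurement is easier to act on once it has been divided into a few ordered grades. A questionnaire score, for example, may be inexpensive to collect, while treatment guidelines refer to severity categories assigned in a clinical interview. Paired observations can then be used to find the cut-points at which the score best reproduces the categories.

For two categories, a standard choice maximizes Youden's index [1]. Peng et al. [2] allowed any number of categories and any smooth criterion of the resulting contingency table. Their empirical maximizer converges at rate $n^{-1/3}$. Qiu et al. [3] smoothed the objective function. Their main result, Theorem 2 of [3], assumes $r\ge2$ continuous derivatives of the class densities. With a kernel and bandwidth matched to $r$, it gives the rate $n^{-r/(2r+1)}$ and a normal limit that is generally biased. It does not cover data-driven smoothing, and it gives no lower bound for other estimators.

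More is known in neighbouring problems. Horowitz [4, 5] obtained the same rate for smoothed maximum score estimation and proved it optimal for known smoothness. Feng et al. [6] treated unknown smoothness for high-dimensional linear thresholds with a binary outcome, reaching the minimax rate up to logarithmic factors. Klemelä [7] obtained adaptive rates with a logarithmic penalty for the mode.

For scalar linear functionals under moment risk, a factor $\log n$ is unavoidable [8], and exact constants are available [9, 10]. Cai and Low [11] showed in Gaussian models that adaptation can be cheaper when accuracy is measured by error probabilities. A penalty of $\log\log n$ is familiar from adaptive testing [12]. The testing result closest to ours is that of Armstrong [13], who found this penalty for a regression function at a point with $\beta\le1$ and left the sharp constant open.

In this paper we solve the adaptive cut-point problem in probability, including the constant and the joint shape of the error.

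- Theorem 1 extends asymptotic normality to local smoothness $\beta>1$. Under the smoothness assumption of [3], the limit is unbiased at the rate $n^{-r/(2r+1)}$.
- Theorem 2, the main result, gives an estimator that uses no smoothness information. It pays $\log\log n$ in place of $\log n$, and an arbitrarily slowly growing factor at integer smoothness.
- Theorem 3 shows that the constant is exact in each direction of nonzero variance, for almost every $\beta$. It also gives a lower bound at a fixed distribution, which is the asymptotic setting of [3].

Several ingredients are borrowed. These are Lepski's comparison of bandwidths [8], flat-top kernels [14], pooling of coefficients as in block thresholding [15], scale-dependent critical values [16], and optimal recovery [17]. The lower bounds average over scales as in [12, 13], and superpose perturbations as is usual for individual lower bounds [18]. Our construction combines a test pooled over all cut-points and categories with an average over neighbouring bandwidths. This attains the optimal recovery constant without computing an optimal recovery kernel.

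Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2. The Proposed Estimation Procedure

### 2.1. A review of the framework

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in[x_L,x_U]\times\{1,\dots,L\}$ with law $P$. Let $f_j$ be the density of $F_j(x)=P(X\le x,Y=j)$, extended by zero outside $[x_L,x_U]$. Put
$$\Theta=\{d\in\mathbb R^{L-1}:x_L=d_0\le d_1\le\dots\le d_L=x_U\}.$$
The table $p(d)$ has entries $p_{ij}(d)=F_j(d_i)-F_j(d_{i-1})$, and $p_n(d)$ is its empirical version. Following [2], the target $d^*=d^*(P)$ is the maximizer of $M(d)=\vartheta(p(d))$.

The known criterion $\vartheta$ is assumed continuous on probability tables with positive column sums, and three times continuously differentiable on an open set $\mathcal O\subset\mathbb R^{L^2}$. Examples include the correct classification rate, weighted kappa, and Kendall's $\tau_b$, the last set to zero when one row has all the mass.

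Throughout, $l,m\in\{1,\dots,L-1\}$ and $j\in\{1,\dots,L\}$. Write
$$D_{lj}=\frac{\partial}{\partial p_{lj}}-\frac{\partial}{\partial p_{l+1,j}},\qquad w_{lj}=D_{lj}\vartheta,\qquad (W(p)z)_l=\sum_jw_{lj}(p)z_{lj}.$$
Let $f(d)$ be the array $(f_j(d_l))$. Then $\nabla M(d)=W(p(d))f(d)$, and the Hessian is
$$Q_{lm}(d)=\sum_{j,k}D_{lj}D_{mk}\vartheta(p(d))f_j(d_l)f_k(d_m)+I(l=m)\sum_jw_{lj}(p(d))f_j'(d_l).\tag{1}$$
Without an argument, $Q$, $W$ and $w_{lj}$ are evaluated at $d^*$.

### 2.2. A one-step estimator

Fix an even Schwartz function $K$ whose Fourier transform takes values in $[0,1]$ and equals one near zero. Thus $\int K=1$ and all higher moments vanish. With $K_h=h^{-1}K(\cdot/h)$, let
$$\hat f_{j,h}(x)=\frac1n\sum_iK_h(x-X_i)I(Y_i=j),\qquad \hat f_h(d)=(\hat f_{j,h}(d_l)).$$

Let $\tilde d$ maximize $M_n(d)=\vartheta(p_n(d))$ over the grid $\Theta\cap n^{-1/3}\mathbb Z^{L-1}$. Put $\bar h=n^{-1/5}$ and $\hat W=W(p_n(\tilde d))$. Obtain $\hat Q$ from (1) by substituting $\tilde d$, $p_n$, $\hat f_{j,\bar h}$ and $\hat f_{j,\bar h}'$. One Newton step gives
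$$\hat d_h=\tilde d-\hat Q^{-1}\hat W\hat f_h(\tilde d).\tag{2}$$
Ties are broken by a fixed rule, and an undefined estimator is assigned a fixed value.

### 2.3. The adaptive estimator

Choose integers $N=N_n\to\infty$, as slowly as desired, such that $A=A_n=2^N$ satisfies $A^3=O(\log\log n)$. Let $\mathcal H$ be the set of dyadic numbers $2^{-k}$ in $[n^{-1/3}\log n,\,1/\log n]$. Put
$$\hat v_{lj}=\max\{\hat f_{j,\bar h}(\tilde d_l),0\}+2/A.$$
For $h\in\mathcal H$, define
$$T_1(h)=\Big[\sum_{l,j}\frac n{\hat v_{lj}}\int_{|x-\tilde d_l|\le h}\{\hat f_{j,h/A}(x)-\hat f_{j,h}(x)\}^2dx\Big]^{1/2},$$
$$T_2(h)=\max_{l,j}\sqrt{\frac n{\hat v_{lj}}}\;\frac{|\hat f_{j,h/2}(\tilde d_l)-\hat f_{j,h}(\tilde d_l)|}{\|K_{h/2}-K_h\|_2}.$$
The critical value is $\lambda(h)=\sqrt{2\mu(h)}+A$, where
$$\mu(h)=\min\Big\{\log\log n,\ \min_{r=2,3,\dots}\big(r+|\log(hn^{1/(2r+1)})|\big)\Big\}.$$

Let $\hat h$ be the largest $h\in\mathcal H$ such that $\max\{T_1(g),T_2(g)\}\le\lambda(g)$ for all $g\in\mathcal H$ with $g\le h$. The proposed estimator is
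$$\hat d=\frac1N\sum_{k=0}^{N-1}\hat d_{2^{-k}\hat h}.\tag{3}$$

## 3. Asymptotic Studies and Inference Procedures

### 3.1. Asymptotic properties

For $\beta>1$, let $s=\lceil\beta\rceil-1$ and
$$[g]_{\beta,U}=\sup_{x\ne y\in U}\frac{|g^{(s)}(x)-g^{(s)}(y)|}{|x-y|^{\beta-s}}.$$
We omit $U$ when it is the whole domain of $g$. Given $c\in(0,1)$ and a positive array $R=(R_{lj})$, let $\mathcal P(\beta,R,c)$ consist of the laws satisfying the following conditions.

**(C1)** $M(d)\le M(d^*)-c|d-d^*|^2$ on $\Theta$. The points $x_L,d_1^*,\dots,d_{L-1}^*,x_U$ are at least $3c$ apart. Each $P(Y=j)$ is at least $c$, and the open ball of radius $c$ about $p(d^*)$ lies in $\mathcal O$.

**(C2)** On $U_l=[d_l^*-c,d_l^*+c]$, the functions $f_j,\dots,f_j^{(s)}$ exist and are bounded in absolute value by $1/c$, and $[f_j]_{\beta,U_l}\le R_{lj}$.

For a fixed law, the growth condition in (C1) holds for small $c$ whenever the maximizer is unique and interior and $Q$ is nonsingular. The smoothness condition of [3] gives (C2) with $\beta=r$. We need no smoothness away from the cut-points, and some of the $f_j(d_l^*)$ may vanish.

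**Theorem 1.** *Fix $P\in\mathcal P(\beta,R,c)$ with $\beta>1$. Let $h$ be deterministic, with $n^{-1/3}\log n\le h=O(n^{-1/(2\beta+1)})$. Then*
$$\sqrt{nh}\,\big(\hat d_h-d^*+Q^{-1}Wb_h\big)\xrightarrow{d}N(0,Q^{-1}\Pi Q^{-1}),$$
*where $b_h=\big((K_h*f_j-f_j)(d_l^*)\big)=O(h^\beta)$ and*
$$\Pi=\|K\|_2^2\operatorname{diag}\Big(\sum_jw_{lj}^2f_j(d_l^*)\Big).$$
*If $\beta=r$ is an integer and the $f_j^{(r)}$ are continuous near the cut-points, then $b_h=o(h^r)$ and the bias term may be omitted.*

To describe the adaptive estimator, put
$$\tau=2\log\log n,\qquad \psi_n(\beta)=(\tau/n)^{\beta/(2\beta+1)}.$$
For noninteger $\beta$, define the optimal recovery constant
$$\omega_\beta=\sup\{g(0):g:\mathbb R\to\mathbb R,\ [g]_\beta\le1,\ \|g\|_2\le1\}$$
and set
$$a_{lj}=\omega_\beta R_{lj}^{1/(2\beta+1)}f_j(d_l^*)^{\beta/(2\beta+1)}.$$
The error region is
$$\mathcal E=Q^{-1}W\mathcal Z,\qquad \mathcal Z=\Big\{(a_{lj}z_{lj}):\sum_{l,j}|z_{lj}|^{2+1/\beta}\le1\Big\}.$$
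It is convex and symmetric. By Hölder's inequality, its support function is
$$\kappa(u;\beta,P)=\max_{e\in\mathcal E}u^Te=\Big(\sum_{l,j}\big|(Q^{-1}u)_l\,w_{lj}a_{lj}\big|^q\Big)^{1/q},\qquad q=\frac{2\beta+1}{\beta+1}.\tag{4}$$
Note that $\kappa(u;\beta,P)>0$ exactly when $u^TQ^{-1}\Pi Q^{-1}u>0$.

**Theorem 2.** *The estimator (3) has the following properties for every $R$ and $c$.*

*(i) For every noninteger $\beta>1$ and every $\varepsilon>0$,*
$$\sup_{P\in\mathcal P(\beta,R,c)}P\Big\{\operatorname{dist}\Big(\frac{\hat d-d^*}{\psi_n(\beta)},\mathcal E\Big)>\varepsilon\Big\}\to0.$$
*In particular, $|u^T(\hat d-d^*)|\le\{\kappa(u;\beta,P)+o_p(1)\}\psi_n(\beta)$ simultaneously for all unit vectors $u$.*

*(ii) For every integer $r\ge2$, uniformly over $\mathcal P(r,R,c)$,*
$$\hat d-d^*=O_p\big(A_nn^{-r/(2r+1)}\big).$$

As an example, take the correct classification rate with $R_{lj}\equiv R$. Then $\mathcal E=\{e:\sum_l|e_l/\kappa_l|^{2+1/\beta}\le1\}$, where
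$$\kappa_l=\frac{2^{(\beta+1)/(2\beta+1)}\,\omega_\beta R^{1/(2\beta+1)}f_l(d_l^*)^{\beta/(2\beta+1)}}{|f_l'(d_l^*)-f_{l+1}'(d_l^*)|}.$$
Thus different cut-points cannot incur their worst errors at the same time. They share one unknown smoothness exponent, and its cost is paid once.

### 3.2. Optimality

Call a law *interior for a set $I$ of exponents* if it meets two requirements. Its densities are infinitely differentiable near the cut-points. For some $c'>c$ and $R'<R$ (entrywise), it belongs to $\mathcal P(\beta,R',c')$ for all $\beta\in I$.

If $I\subset(s,s+1)$ is compact, any law that is infinitely differentiable near the cut-points and satisfies (C1) is interior once $c$ is small enough. Indeed, its seminorms on $U_l$ are $O(c^{s+1-\beta})$.

**Theorem 3.** *Let $\bar d_n$ be any sequence of estimators. In (i) and (ii), let $I\subset(s,s+1)$ be a compact interval of positive length, where $s\ge1$ is an integer. Let $P_0$ be interior for $I$, and let $u^TQ^{-1}\Pi Q^{-1}u>0$ under $P_0$. Write*
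$$\pi_n(\beta,P,\varepsilon)=P\big\{|u^T(\bar d_n-d^*(P))|\le(1-\varepsilon)\kappa(u;\beta,P)\psi_n(\beta)\big\}.$$

*(i) For each $\varepsilon\in(0,1)$ there are laws $P_{n,\beta}\in\mathcal P(\beta,R,c)$, converging to $P_0$, such that*
$$\int_I\pi_n(\beta,P_{n,\beta},\varepsilon)\,d\beta\to0.$$
*Consequently, $\liminf_n\pi_n(\beta,P_{n,\beta},\varepsilon)=0$ for almost every $\beta\in I$.*

*(ii) There exist $\beta\in I$ and a fixed $P\in\mathcal P(\beta,R,c)$, with $\kappa(u;\beta,P)>0$, such that $\liminf_n\pi_n(\beta,P,\varepsilon)=0$ for every $\varepsilon\in(0,1)$.*

*(iii) Let $r\ge2$ be an integer, and let $P_0$ be interior for $\{r\}$ with $\Pi\ne0$. If $\bar d_n-d^*=o_p(n^{-r/(2r+1)})$ under $P_0$, then for every $C$,*
$$\sup_{P\in\mathcal P(r,R,c)}P\{|\bar d_n-d^*|>Cn^{-r/(2r+1)}\}\to1.$$

Theorems 2(i) and 3(i) give a sharp transition at the constant (4). Above it, the success probability of $\hat d$ tends to one. Below it, the worst-case success probability of every estimator has lower limit zero for almost every $\beta$. The exceptional set of exponents may depend on the estimator.

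An estimator attaining the rate for $r+1$ derivatives at $P_0$ satisfies the hypothesis of Theorem 3(iii). Hence $A_n$ in Theorem 2(ii) cannot be replaced by a constant, even if only two orders of smoothness are considered.

### 3.3. Covariance estimation

Let $\hat\Pi$ be $\Pi$ with $w_{lj}(p_n(\tilde d))$ and $\max\{\hat f_{j,\bar h}(\tilde d_l),0\}$ substituted. The proof of Lemma 1 shows that $\hat Q^{-1}\hat\Pi\hat Q^{-1}$ is consistent. For a fixed law with $r$ continuous derivatives and nonsingular $\Pi$, Theorem 1 therefore gives valid Wald regions with $h\asymp n^{-1/(2r+1)}$. No estimate of the bias is needed.

## 4. Concluding Remarks

For nondegenerate cut-point problems, unknown smoothness has an exact price in probability, described by $\psi_n(\beta)\mathcal E$. One procedure attains it for every noninteger $\beta>1$, every smooth criterion and every fixed number of categories.

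The results concern error probabilities and do not assert convergence of moments. The normal limit is proved for deterministic bandwidths, so it does not supply adaptive confidence intervals. The thresholds in Section 2.3 are asymptotic and would need calibration at practical sample sizes. Singular Hessians and exponents $\beta\le1$ are not treated.

## Appendix: Proofs of Theorems

In the upper bounds, constants depend only on $\beta,R,c,L,K,\vartheta$ and the support. All $O_p$ and $o_p$ terms in Lemmas 1 and 2 and in the proof of Theorem 2 are uniform over $\mathcal P(\beta,R,c)$. Put
$$f_{j,h}=K_h*f_j,\quad \nu_{j,h}=\hat f_{j,h}-f_{j,h},\quad \rho=n^{-1/3}\sqrt{\log n},\quad h_0=n^{-1/(2\beta+1)}.$$

For $|x-d_l^*|\le c/2$ and $h\le1$,
$$|f_{j,h}(x)-f_j(x)|\le Ch^\beta,\quad |f_{j,h}'(x)-f_j'(x)|\le Ch^{\beta-1},\quad |f_{j,h}^{(s+1)}(x)|\le Ch^{\beta-s-1}.\tag{5}$$
To see this, subtract the Taylor polynomial of degree $s$ at $x$, which convolution with $K_h$ preserves. The remainder at $y$ is at most $C|y-x|^\beta$ for $|y-x|\le c/2$. The other values of $y$ contribute less than any power of $h$, since $K$ is a Schwartz function and $\int f_j\le1$.

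The same splitting gives
$$E\,\nu_{j,h}^{(k)}(x)^2\le C(nh^{2k+1})^{-1},\qquad k=0,1,2.\tag{6}$$
Integrating the next derivative over $|x-d_l^*|\le\rho$ yields, for $k=0,1$,
$$E\sup_{|x-d_l^*|\le\rho}|\nu_{j,h}^{(k)}(x)-\nu_{j,h}^{(k)}(d_l^*)|\le C\frac\rho h(nh^{2k+1})^{-1/2}.\tag{7}$$

**Lemma 1.** *With probability tending to one, $|\tilde d-d^*|\le\rho$. Moreover, $\hat Q^{-1}\hat W=Q^{-1}W+o_p(1)$, and*
$$\hat d_h-d^*=-\hat Q^{-1}\hat W\{\hat f_h(\tilde d)-f(\tilde d)\}+o_p(h_0^\beta),\tag{8}$$
*where the remainder does not depend on $h$.*

**Proof.** Let $G_j$ be the empirical version of $F_j$ minus $F_j$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\|G_j\|_\infty=O_p(n^{-1/2})$. Since $\vartheta$ is uniformly continuous on tables with column sums at least $c/2$, condition (C1) implies $\tilde d-d^*=o_p(1)$.

Apply Bernstein's inequality on a grid of mesh $1/n$, and use monotonicity between grid points. With probability tending to one,
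$$|G_j(x)-G_j(d_l^*)|\le C\Big\{\sqrt{|x-d_l^*|\log n/n}+\log n/n\Big\},\qquad x\in U_l.$$
For $d$ near $d^*$, put $\delta=|d-d^*|$. Write the increments of $M_n$ and $M$ from $d^*$ to $d$ as integrals of $\nabla\vartheta$ along segments between tables. Their difference is at most
$$C|(p_n-p)(d)-(p_n-p)(d^*)|+C\delta\max_j\|G_j\|_\infty\le C\big\{\sqrt{\delta\log n/n}+\log n/n\big\},$$
simultaneously in $d$ with probability tending to one.

Compare $\tilde d$ with a grid point within $Cn^{-1/3}$ of $d^*$. For $\tilde\delta=|\tilde d-d^*|$, this gives
$$c\tilde\delta^2\le Cn^{-2/3}\sqrt{\log n}+C\sqrt{\tilde\delta\log n/n}.$$
Hence $\tilde\delta\le C(\log n/n)^{1/3}=o(\rho)$.

Let $\gamma=\min(\beta-1,1)$. By (1), $Q(d)$ is Hölder continuous of order $\gamma$ near $d^*$. By (C1), the eigenvalues of $Q$ are at most $-2c$. Equations (5)–(7) show that the estimates of $f_j(d_l^*)$ and $f_j'(d_l^*)$ at bandwidth $\bar h$ have error $O_p(n^{-\gamma/5})$. Thus $\hat Q-Q=O_p(n^{-\gamma/5})$, and also $\hat W-W=O_p(\rho)$. Finally,
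$$\hat Wf(\tilde d)=\nabla M(\tilde d)+O_p(n^{-1/2})=Q(\tilde d-d^*)+O_p(\rho^{1+\gamma}+n^{-1/2}).$$
The remainder in (8) is therefore $O_p(\rho n^{-\gamma/5}+n^{-1/2})$. This is $o_p(h_0^\beta)$ because
$$\frac\beta{2\beta+1}=\frac13+\frac{\beta-1}{6\beta+3}<\min\Big(\frac13+\frac\gamma5,\frac12\Big).\qquad\square$$

**Proof of Theorem 1.** Since $\rho/h\to0$, equations (5) and (7) give
$$\hat f_h(\tilde d)-f(\tilde d)=(\nu_{j,h}(d_l^*))+b_h+o_p((nh)^{-1/2}).$$
The array $\sqrt{nh}\,(\nu_{j,h}(d_l^*))$ is a sum of independent centred terms bounded by $C(nh)^{-1/2}$. Its variances converge to $\|K\|_2^2f_j(d_l^*)$. Its covariances tend to zero, because the categories are disjoint and the cut-points are distinct. The Lindeberg theorem and (8) give the limit.

If $f_j^{(r)}$ is continuous, subtract the Taylor polynomial of degree $r$ in the proof of (5). Dominated convergence then gives $b_h=o(h^r)$. $\square$

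For the next lemma, let $T_i^\circ(h)$ be $T_i(h)$ with $\nu$ in place of $\hat f$ in the differences, keeping $\hat v$ and $\tilde d$ unchanged.

**Lemma 2.** *With probability tending to one, $T_i^\circ(h)\le\lambda(h)-A/2$ for $i=1,2$ and all $h\in\mathcal H$. For any deterministic sequence $h\in\mathcal H$, $T_1^\circ(h)=O_p(\sqrt A)$.*

**Proof.** We use Bousquet's inequality [19]. Let $Z$ be the supremum of $n^{-1/2}\sum_i\xi(X_i,Y_i)$ over a countable class of centred functions with $|\xi|\le\Gamma$ and variance at most $\sigma^2$. Then, for $x>0$,
$$P\Big\{Z>EZ+\sqrt{2x\big(\sigma^2+2\Gamma EZ/\sqrt n\big)}+\frac{\Gamma x}{3\sqrt n}\Big\}\le e^{-x}.\tag{9}$$

Put $v_{lj}=f_j(d_l^*)+1/A$. With probability tending to one, $|\tilde d-d^*|\le\rho$ and $v_{lj}\le\hat v_{lj}\le v_{lj}+2/A$. On this event $T_1^\circ(h)\le Z_h$, where $Z_h$ is the same norm with weights $v_{lj}$ and windows $|x-d_l^*|\le2h$.

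Let $\Delta_h=K_{h/A}-K_h$. By duality, $Z_h$ is a supremum as in (9) over the centred versions of
$$\xi_\phi(x,j)=\sum_lv_{lj}^{-1/2}(\Delta_h*\phi_{lj})(x).$$
Here $\phi$ ranges over a countable dense set of arrays supported in these windows, with $\sum\|\phi_{lj}\|_2^2\le1$.

For large $n$, the intervals $|x-d_l^*|\le\sqrt h$ are disjoint, and $f_j\le v_{lj}$ on the $l$th interval. Outside that interval, the $l$th term of $\xi_\phi$ is at most $Ch$ in absolute value, by the decay of $K$. The Fourier transform of $\Delta_h$ has modulus at most one. Hence
$$(E\xi_\phi^2)^{1/2}\le\Big(\sum_{l,j}\|\Delta_h*\phi_{lj}\|_2^2\Big)^{1/2}+Ch\le1+Ch.$$
The same splitting gives $EZ_h^2\le Ch(\|\Delta_h\|_2^2+1)\le CA$, which proves the second assertion. By Cauchy–Schwarz, we may take $\Gamma=CAh^{-1/2}$.

Apply (9) with $x=\mu(h)+A$. Since $h\le1/\log n$ and $\Gamma/\sqrt n\le n^{-1/4}$,
$$P\{Z_h>\sqrt{2\mu(h)}+C\sqrt A\}\le e^{-\mu(h)-A}.$$
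These probabilities sum to $O(e^{-A})$, because
$$\sum_{h\in\mathcal H}e^{-\mu(h)}\le\frac{|\mathcal H|}{\log n}+\sum_{r\ge2}e^{-r}\sum_{h\in\mathcal H}e^{-|\log(hn^{1/(2r+1)})|}\le C.$$

For $T_2^\circ$, first replace $(\tilde d,\hat v)$ by $(d^*,v)$. Each of the finitely many resulting statistics has variance at most $1+Ch$, and its defining function is bounded by $C\sqrt{A/h}$. The same application of (9) therefore works. By (7), the largest change on moving back to $\tilde d$ is
$$O_p\Big(\sqrt A\sum_{h\in\mathcal H}\rho/h\Big)=o_p(1).$$
Since $\sqrt A=o(A)$, the lemma follows. $\square$

**Lemma 3.** *Let $\beta>1$ be noninteger.*

*(i) $0<\omega_\beta<\infty$, and $\omega$ is upper semicontinuous at $\beta$.*

*(ii) Let $\phi_k$ be defined on $[-t_k,t_k]$, with $t_k\to\infty$. If $\limsup[\phi_k]_\beta\le R_0$ and $\limsup\|\phi_k\|_2\le\sigma$, where $R_0>0$, then*
$$\limsup|\phi_k(0)|\le\omega_\beta R_0^{1/(2\beta+1)}\sigma^{2\beta/(2\beta+1)}.$$

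*(iii) The supremum defining $\omega_\beta$ is unchanged if restricted to $g\in C_c^\infty$ with $\int g=0$, $[g]_\beta<1$ and $\|g\|_2<1$.*

**Proof.** In (ii), $\phi_k$ differs from its Taylor polynomial at zero by a bounded amount on each compact interval. The $L^2$ bound therefore bounds the coefficients of that polynomial. By Arzelà–Ascoli, every subsequence has a further subsequence converging locally in $C^s$ to some $\phi$, with $[\phi]_\beta\le R_0$ and $\|\phi\|_2\le\sigma$.

If $\sigma=0$, then $\phi=0$. Otherwise take $h=(\sigma/R_0)^{2/(2\beta+1)}$. The functions $\pm\phi(h\,\cdot)/(R_0h^\beta)$ are admissible for $\omega_\beta$, which proves (ii). The same compactness argument, applied to nearly extremal functions for exponents $\beta_k\to\beta$, proves finiteness and upper semicontinuity. A small smooth bump proves positivity.

For (iii), convolve a nearly extremal $g$ with a narrow probability density in $C_c^\infty$. Neither constraint is increased, $g(0)$ changes arbitrarily little, and all derivatives become bounded. Next multiply by $\chi(\cdot/t)$, where $\chi\in C_c^\infty$, $0\le\chi\le1$ and $\chi(0)=1$. By Leibniz's rule, the seminorm increases by $O(t^{s-\beta})$, which is small for large $t$.

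Now subtract $(\int g)\,t_1^{-1}\chi_1(\cdot/t_1)$, where $\chi_1$ is a smooth probability density supported in $[1,2]$. This makes the integral zero and preserves $g(0)$. The seminorm and $L^2$ norm of the correction vanish as $t_1\to\infty$. Finally, multiply by a constant slightly below one. $\square$

**Proof of Theorem 2.** For $h\le h_0$, equation (5) shows that the means $f_{j,h}$ contribute at most $C\sqrt{nA}\,h^{\beta+1/2}\le C\sqrt A$ to either test statistic. By Lemma 2, $\hat h>h_0/2$ with probability tending to one. All bandwidths in (3) are then at least $h_0/A$.

Summing (6) and (7) over dyadic bandwidths gives
$$\max_{l,j}\ \max_{h_0/A\le g\le1,\ g\text{ dyadic}}|\nu_{j,g}(\tilde d_l)|=O_p(\sqrt A\,h_0^\beta).\tag{10}$$
For $g'\le g\le\hat h$ in $\mathcal H$, the tests $T_2$ give
$$|\hat f_g(\tilde d)-\hat f_{g'}(\tilde d)|\le C\sum_{h\in\mathcal H,\ g'<h\le g}\lambda(h)(nh)^{-1/2}.\tag{11}$$

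*Part (ii).* Let $\beta=r$, and let $g'$ be the dyadic number in $(h_0/2,h_0]$. For the bandwidths $g\le g'$ in (3), and for $g'$ itself, (5) and (10) bound $|\hat f_g(\tilde d)-f(\tilde d)|$ by $O_p(\sqrt A\,h_0^r)$. For larger $g$, use $\mu(2^kg')\le r+k+1$. The right side of (11) is then at most
$$Ch_0^r\sum_{k\ge1}2^{-k/2}\big(\sqrt{r+k+1}+A\big)\le CAh_0^r.$$
Averaging and applying (8) proves (ii).

*Part (i).* Put $h_1=(\tau/n)^{1/(2\beta+1)}$ and $\psi=\psi_n(\beta)=h_1^\beta$, so that $n\psi^2h_1=\tau$. Since $A^3=O(\tau)$, the bound (10) is $o_p(\psi)$, and $\max_h\lambda(h)\le(1+o(1))\sqrt\tau$.

Write $e_g=\{\hat f_g(\tilde d)-f(\tilde d)\}/\psi$. Fix $B\ge2$, and let $g_B$ be the dyadic number in $[Bh_1,2Bh_1)$. The constants $C$ below do not depend on $B$. We divide the bandwidths in (3) into three groups.

(a) If $g\le h_1/B$, then $|e_g|\le CB^{-\beta}+o_p(1)$ by (5) and (10).

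(b) If $h_1/B<g<g_B$, then $|e_g|\le CB^\beta+o_p(1)$. There are at most $2\log_2B+2$ such bandwidths. As $N\to\infty$, their contribution to the average is $o_p(1)$.

(c) Suppose $g\ge g_B$. Then $g_B\le\hat h$, and (11) gives $|e_g-e_{g_B}|\le CB^{-1/2}$. Define
$$\phi_{lj}(t)=\psi^{-1}(f_{j,g_B}-f_j)(\tilde d_l+h_1t),\qquad |t|\le\sqrt B.$$
By (10), $e_{g_B}=(\phi_{lj}(0))+o_p(1)$. The test $T_1$ accepts at $g_B$. The triangle inequality, Lemma 2 and (5) at bandwidth $g_B/A$ therefore give
$$\Big(\sum_{l,j}\frac{\|\phi_{lj}\|_2^2}{\hat v_{lj}}\Big)^{1/2}\le\frac{T_1(g_B)+T_1^\circ(g_B)}{\sqrt\tau}+C\sqrt{AB}\,(B/A)^\beta\le1+o_p(1).\tag{12}$$
The last inequality in (5) gives
$$[\phi_{lj}]_\beta\le R_{lj}+CB^{\beta-s-1}(2\sqrt B)^{s+1-\beta}.$$
The added term tends to zero as $B\to\infty$, because $\beta<s+1$.

By (12), the norms $\|\phi_{lj}\|_2$ are bounded independently of $B$, with probability tending to one. Hence there is a deterministic $\epsilon(B)\to0$ such that
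$$|\phi_{lj}(0)|\le\omega_\beta R_{lj}^{1/(2\beta+1)}\|\phi_{lj}\|_2^{2\beta/(2\beta+1)}+\epsilon(B).$$
Indeed, a sequence of functions violating this by a fixed amount as $B\to\infty$ would have a subsequence with convergent norms, contradicting Lemma 3(ii).

Set $z_{lj}=(\|\phi_{lj}\|_2^2/\hat v_{lj})^{\beta/(2\beta+1)}$. Since $\hat v_{lj}=f_j(d_l^*)+o_p(1)$, we have
$$\sum_{l,j}z_{lj}^{2+1/\beta}\le1+o_p(1),\qquad |\phi_{lj}(0)|\le a_{lj}z_{lj}+\epsilon(B)+o_p(1).$$
The set $\mathcal Z$ is preserved by changing signs or shrinking coordinates. Thus, uniformly over group (c),
$$\operatorname{dist}(e_g,\mathcal Z)\le C\{B^{-1/2}+\epsilon(B)\}+o_p(1).$$

Distance to $\mathcal Z$ is a convex function, and $0\in\mathcal Z$. By (a)–(c), the average of all $N$ arrays $e_g$ satisfies the same bound. Let $n\to\infty$ and then $B\to\infty$. Equation (8) and the symmetry of $\mathcal Z$ finish the proof. $\square$

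For the lower bounds, take $\phi_{lj}\in C_c^\infty$ with $\int\phi_{lj}=0$, and with $\phi_{lj}=0$ whenever $f_j(d_l^*)=0$. Here $f_j,d^*,Q,W$ refer to $P_0$. For small $h$, the functions
$$f_j(x)+h^\beta\sum_l\phi_{lj}\Big(\frac{x-d_l^*}h\Big)\tag{13}$$
define a law $P^{h,\beta}$ with the same distribution of $Y$.

**Lemma 4.** *Let $P_0$ be interior for $I$, with constants $R',c'$. Assume either that $I\subset(s,s+1)$ is compact and $\sup_{\beta\in I}[\phi_{lj}]_\beta<R_{lj}$, or that $I=\{r\}$ and $[\phi_{lj}]_r<R_{lj}-R'_{lj}$. Then there are $R''<R$ and $c''>c$ such that $P^{h,\beta}\in\mathcal P(\beta,R'',c'')$ for all small $h$ and all $\beta\in I$. Uniformly in $\beta$,*
$$d^*(P^{h,\beta})-d^*=-h^\beta\{Q^{-1}W\phi(0)+o(1)\},\tag{14}$$
*and the values of $Q$, $W$ and $f(d^*)$ for $P^{h,\beta}$ converge to those for $P_0$.*

**Proof.** The perturbation changes the tables by $O(h^{\beta+1})$. It changes the density derivatives of order $k\le s$ by $O(h^{\beta-k})=o(1)$. Its criterion $M^h$ thus converges to $M$ uniformly on $\Theta$ and, by (1), in $C^2$ near $d^*$.

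Fix $c''\in(c,c')$. The eigenvalues of $Q$ are at most $-2c'$. On a small fixed ball about $d^*$, those of $\nabla^2M^h$ are therefore at most $-2c''$ for small $h$. Every maximizer of $M^h$ tends to $d^*$. Quadratic growth with constant $c''$ follows inside the ball by Taylor's formula, and outside it by uniform convergence.

The other parts of (C1), and the derivative bounds in (C2), follow from $c''<c'$. Also
$$\nabla M^h(d^*)=h^\beta W\phi(0)+O(h^{\beta+1}).$$
Expanding the gradient between the two maximizers proves (14). Convergence of $Q$, $W$ and $f(d^*)$ follows.

It remains to bound the Hölder quotients. The new intervals $U_l$ lie inside the old intervals of radius $c'$. In the integer case, the triangle inequality suffices. Otherwise, fix a small $\delta>0$.

- If $|x-y|>\delta$, the perturbation adds $o(1)$ to a quotient bounded by $R'_{lj}$.
- If neither point is in the support of the perturbation, it adds nothing.
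- In the remaining case, both points lie where $f_j$ is smooth. The quotient is at most $[\phi_{lj}]_\beta+C\delta^{s+1-\beta}$.

Choose $\delta$ small and then $h$ small. $\square$

**Proof of Theorem 3.** We use the following fact twice. As a function of $\beta$, a Hölder seminorm is a supremum of exponential functions, so it is convex. It is therefore continuous in the interior of any subinterval of $(s,s+1)$ on which it is finite.

*Part (i).* By compactness, it suffices to work on a small compact neighbourhood $J$, relative to $I$, of an arbitrary $\beta_0\in I$. Choose an array $z$ with
$$\sum_{l,j}|z_{lj}|^{2+1/\beta_0}=1,\qquad -u^TQ^{-1}W(a_{lj}z_{lj})=\kappa(u;\beta_0,P_0).$$
Rescale the functions in Lemma 3(iii) using $R_0=R_{lj}$ and $\sigma^2=f_j(d_l^*)|z_{lj}|^{2+1/\beta_0}$, and give them the signs of $z_{lj}$. Take $\phi_{lj}=0$ if $\sigma=0$. This gives functions as in (13) with $[\phi_{lj}]_{\beta_0}<R_{lj}$ and
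$$S:=\sum_{f_j(d_l^*)>0}\frac{\|\phi_{lj}\|_2^2}{f_j(d_l^*)}<1,\qquad \zeta:=-u^TQ^{-1}W\phi(0)>(1-\varepsilon/2)\kappa(u;\beta_0,P_0).$$
By continuity of the seminorms and Lemma 3(i), these strict inequalities persist for $\beta\in J$ if $J$ is small.

Let $P_{n,\beta}=P^{h,\beta}$ with $h=(\tau/n)^{1/(2\beta+1)}$. Let $G_\beta$ be the event in the definition of $\pi_n(\beta,P_{n,\beta},\varepsilon)$. By Lemma 4 and the inequality $(1-\varepsilon)/(1-\varepsilon/2)<1$, there are constants $0<\zeta_1<\zeta_2$ such that, for large $n$, $G_\beta$ implies
$$\zeta_1\psi_n(\beta)\le u^T\{\bar d_n-d^*(P_0)\}\le\zeta_2\psi_n(\beta).$$
The middle expression does not depend on $\beta$, whereas
$$\partial_\beta\log\psi_n(\beta)=-(2\beta+1)^{-2}\log(n/\tau).$$
Each sample therefore belongs to $G_\beta$ only for a set of $\beta$ of measure at most $C/\log n$. By Fubini's theorem,
$$\int_JP_0(G_\beta)\,d\beta\le C/\log n.\tag{15}$$

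Write the one-observation likelihood ratio as $1+\delta$, and the sample likelihood ratio as $\Lambda_\beta$. Uniformly on $J$,
$$\|\delta\|_\infty\to0,\qquad E_0\delta=0,\qquad nE_0\delta^2=\tau\{S+o(1)\}.$$
Under $P_{n,\beta}$, the mean of $\log\Lambda_\beta$ is $nE_0(1+\delta)\log(1+\delta)=\tau\{S/2+o(1)\}$, and its variance is $O(\tau)$.

Fix $S'\in(S,1)$. Chebyshev's inequality gives $P_{n,\beta}\{\Lambda_\beta>(\log n)^{S'}\}\to0$ uniformly. With (15),
$$\int_JP_{n,\beta}(G_\beta)\,d\beta\le o(1)+C(\log n)^{S'-1}\to0.$$
Fatou's lemma gives the almost-everywhere statement.

*Part (ii).* Put $I_0=I$ and $\varepsilon_k=1/(k+2)$. Suppose $P_{k-1}$ is interior for $I_{k-1}$ and has positive variance in direction $u$. Apply (i) with this base law. We obtain an arbitrarily large $n_k$, a point $\beta_k$ in the interior of $I_{k-1}$, and a perturbed law $P_k$ with
$$\pi_{n_k}(\beta_k,P_k,\varepsilon_k)\le\varepsilon_k.$$
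By Lemma 4 and continuity of the seminorms, $P_k$ is interior for an arbitrarily short compact interval $I_k\subset I_{k-1}$ around $\beta_k$. Its variance in direction $u$ is positive, so the construction can continue.

Taking $n_k$ large makes the $k$th perturbation arbitrarily small in $C^s(\mathbb R)$. The same holds for the changes in $d^*,Q,W$ and $f(d^*)$. Make all these changes summable, and let the intervals shrink to a point $\beta$. The laws then converge to a law $P$, whose variance in direction $u$ can be kept positive. Every $P_k$ lies in $\mathcal P(\beta,R,c)$, and the inequalities in (C1) and (C2) pass to the limit. Hence $P\in\mathcal P(\beta,R,c)$.

After stage $k$, choose $I_k$ and the total size of all later changes so small that $n_k\|P-P_k\|_{TV}\le\varepsilon_k$ and
$$|u^T\{d^*(P)-d^*(P_k)\}|+(1-2\varepsilon_k)\kappa(u;\beta,P)\psi_{n_k}(\beta)\le(1-\varepsilon_k)\kappa(u;\beta_k,P_k)\psi_{n_k}(\beta_k).$$
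This is possible by (4) and the upper semicontinuity of $\omega$. Each stage is subject to only finitely many such restrictions. It follows that $\pi_{n_k}(\beta,P,2\varepsilon_k)\le2\varepsilon_k$, which proves (ii).

*Part (iii).* Choose $(l,j)$ with $w_{lj}f_j(d_l^*)\ne0$, and perturb only this coordinate. Take $\phi_{lj}\in C_c^\infty$ with zero integral, $\phi_{lj}(0)\ne0$ and $[\phi_{lj}]_r<R_{lj}-R'_{lj}$. The dilation $t^r\phi_{lj}(\cdot/t)$ preserves the seminorm, so we may assume $|Q^{-1}W\phi(0)|>C+1$.

Take $h=n^{-1/(2r+1)}$ in (13). The sample likelihood ratio has second moment $(1+E_0\delta^2)^n=O(1)$ under $P_0$. By Cauchy–Schwarz, $\bar d_n-d^*(P_0)=o_p(h^r)$ under $P^{h,r}$ as well. Equation (14) now gives
$$P^{h,r}\{|\bar d_n-d^*(P^{h,r})|>Ch^r\}\to1,$$
and $P^{h,r}\in\mathcal P(r,R,c)$ by Lemma 4. $\square$

## References

[1] Youden WJ, Index for rating diagnostic tests, *Cancer* 3 (1950) 32–35.

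[2] Peng L, Manatunga A, Wang M, Guo Y, Rahman AF, A general approach to categorizing a continuous scale according to an ordinal outcome, *J. Statist. Plann. Inference* 172 (2016) 23–35.

[3] Qiu Z, Peng L, Manatunga A, Guo Y, A smooth nonparametric approach to determining cut-points of a continuous scale, *Comput. Statist. Data Anal.* 134 (2019). doi:10.1016/j.csda.2018.11.001.

[4] Horowitz JL, A smoothed maximum score estimator for the binary response model, *Econometrica* 60 (1992) 505–531.

[5] Horowitz JL, Optimal rates of convergence of parameter estimators in the binary response model with weak distributional assumptions, *Econometric Theory* 9 (1993) 1–18.

[6] Feng H, Ning Y, Zhao J, Nonregular and minimax estimation of individualized thresholds in high dimension with binary responses, arXiv:1905.10888.

[7] Klemelä J, Adaptive estimation of the mode of a multivariate density, *J. Nonparametr. Stat.* 17 (2005) 83–105.

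[8] Lepski OV, On a problem of adaptive estimation in Gaussian white noise, *Theory Probab. Appl.* 35 (1990) 454–466.

[9] Lepski OV, Spokoiny VG, Optimal pointwise adaptive methods in nonparametric estimation, *Ann. Statist.* 25 (1997) 2512–2546.

[10] Klemelä J, Tsybakov AB, Sharp adaptive estimation of linear functionals, *Ann. Statist.* 29 (2001) 1567–1600.

[11] Cai TT, Low MG, Adaptation under probabilistic error for estimating linear functionals, *J. Multivariate Anal.* 97 (2006) 231–245.

[12] Spokoiny VG, Adaptive hypothesis testing using wavelets, *Ann. Statist.* 24 (1996) 2477–2498.

[13] Armstrong T, Adaptive testing on a regression function at a point, *Ann. Statist.* 43 (2015) 2086–2101.

[14] Politis DN, Romano JP, Multivariate density estimation with general flat-top kernels of infinite order, *J. Multivariate Anal.* 68 (1999) 1–25.

[15] Cai TT, Adaptive wavelet estimation: a block thresholding and oracle inequality approach, *Ann. Statist.* 27 (1999) 898–924.

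[16] Dümbgen L, Spokoiny VG, Multiscale testing of qualitative hypotheses, *Ann. Statist.* 29 (2001) 124–152.

[17] Donoho DL, Statistical estimation and optimal recovery, *Ann. Statist.* 22 (1994) 238–270.

[18] Antos A, Györfi L, Kohler M, Lower bounds on the rate of convergence of nonparametric regression estimates, *J. Statist. Plann. Inference* 83 (2000) 91–100.

[19] Bousquet O, A Bennett concentration inequality and its application to suprema of empirical processes, *C. R. Math. Acad. Sci. Paris* 334 (2002) 495–500.
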